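# Regular embeddings for every smooth variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding methods approach a variational inequality problem (VIP) by following the critical points of a one-parametric problem. Bouza Allende and Still showed that, for generic data, only five types of such points occur for $0<t<1$. We remove the genericity assumption by leaving some parameters of the embedding free. For every VIP in $\mathbb R^n$ with a $C^2$ operator and $C^3$ constraints, suitable versions of the standard and the penalty embedding are regular on $0<t<1$ for almost all parameter values. The penalty embedding needs only $n+1$ parameters, whatever the number of constraints, and only three of the five types occur. For $n\ge2$ this number is optimal in the following sense: every $C^\infty$ family of embeddings $t\Phi(y)+S(y,t,p)$ of the unconstrained problem with at most $n$ parameters fails to be regular, for a suitable $\Phi$, on an open set of parameters.

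**Keywords:** variational inequality problem; one-parametric embedding; regularity; probability-one homotopy; turning point

**AMS Subject Classifications:** 49J40; 65K15; 90C31

## 1. Introduction

Consider the variational inequality problem

$$\mathrm{VIP}(\Phi,h,g):\quad\text{find } y\in Y \text{ with } \Phi(y)^T(z-y)\ge 0\quad\forall z\in Y, \tag{1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ and $Y=\{y\mid h(y)=0,\ g(y)\ge0\}$ is described by $m$ equations and $s$ inequalities. See [1] for theory and applications.

An embedding method joins an easy problem at $t=0$ to (1) at $t=1$ and traces the resulting curves of critical points [2]. To do so, it must know which singularities it can meet. Jongen, Jonker and Twilt [3] proved that generic one-parametric optimization problems have five types of generalized critical points. Gómez [4] extended this to variational inequalities. We call a problem *regular* if no other points occur.

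The closest earlier work is that of Bouza Allende and Still [5, Propositions 5 and 7]. They prove that a standard and a penalty embedding of (1) are regular on $(0,1)$ for $(\Phi,h,g)$ in a generic subset of $C^3$. Related results for optimization problems appear in [6–8]. A genericity theorem gives no guarantee for a particular problem, whose data may first have to be changed. The proof in [5] follows Rückmann and Tammer [9] and uses an affine perturbation of the data with $(n+1)(n+m+s)$ parameters.

The idea of keeping the problem and choosing the start at random goes back to Chow, Mallet-Paret and Yorke [10]. For equations it gives smooth curves with $n$ parameters, but it does not make their turning points non-degenerate. A perturbation theorem for the regularity of an embedding of linear complementarity problems is given in [11]. More recently, random linear perturbations have been used to obtain non-degeneracy at almost every parameter value of a parametric program [12]. A method that bypasses singular points for VIP on polytopes is proposed in [13].

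In the present paper the data are fixed and every singular point in $0<t<1$ is controlled. For arbitrary $\Phi\in C^2$ and $h,g\in C^3$ we prove the following.

1. The standard embedding, with a free start operator and free affine start constraints, is regular for almost all parameters. If $Y$ satisfies LICQ and is kept fixed, the starting point and one scalar suffice. If moreover $\Phi$ is a gradient, the starting point alone suffices (Proposition 2).
2. A penalty embedding whose only parameters are the starting point and one scalar is regular for almost all values of these $n+1$ numbers. No constraint qualification is needed, and Types 4 and 5 do not occur (Proposition 3).
3. For $n\ge2$ and $Y=\mathbb R^n$, no $C^\infty$ family of embeddings $t\Phi(y)+S(y,t,p)$ with at most $n$ parameters is almost surely regular for every $\Phi$ (Proposition 4). For the standard embedding of [5], a cubic operator in the plane is already a counterexample (Example 2).

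Section 2 fixes the notation. Section 3 states the five types and proves a perturbation result for general one-parametric VIP. Section 4 treats the two embeddings and the lower bound.

## 2. Preliminaries on VIP

Let $J=\{1,\dots,s\}$ and, for $y\in Y$, let $J_0(y)=\{j\in J\mid g_j(y)=0\}$. Let $c$ be the vector formed by $h$ and the active $g_j$, and put $B=Dc(y)$. LICQ holds at $y$ if $B$ has full row rank.

**Definition 1.** A point $y\in Y$ is a *generalized critical point* (gc-point) if $\Phi(y)^T$ and the rows of $B$ are linearly dependent. Under LICQ this means $\Phi(y)=B^Tu$ with a unique $u=(\lambda,\mu)$, where $\mu$ belongs to the inequalities. Such a point is *stationary* if $\mu\ge0$.

Every solution of (1) is a gc-point. If $h$ is affine and $g$ is concave, every stationary point is a solution.

Suppose that $B$ has full row rank, and let the columns of $V$ be an orthonormal basis of $\ker B$. For every $n\times n$ matrix $M$,

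$$\det\begin{pmatrix}M&-B^T\\ B&0\end{pmatrix}=\det(BB^T)\,\det(V^TMV), \tag{2}$$

and the bordered matrix has the same corank as $V^TMV$. In particular, (2) is non-zero if $M$ is positive definite. By this we mean $\xi^TM\xi>0$ for $\xi\neq0$, without requiring symmetry.

If $V^TMV$ is symmetric and has corank one, then zero is a simple eigenvalue. For VIP this implication fails, and multiple eigenvalues may persist on open sets.

**Example 1.** Let $\Phi(y)=(y_1^2+y_2,\,-y_1^3/3)^T$. Then

$$D\Phi(y)=\begin{pmatrix}2y_1&1\\-y_1^2&0\end{pmatrix},\qquad \det(D\Phi(y)+\sigma I)=(y_1+\sigma)^2 .$$

So $D\Phi(y)$ is similar to a Jordan block at every point.

We use two classical tools. By Sard's theorem [14], the critical values of a $C^r$ map from an $l$-dimensional manifold to $\mathbb R^k$ form a null set if $r\ge\max\{1,l-k+1\}$. From [15] we use that projections of semialgebraic sets are semialgebraic, and that a semialgebraic null set lies in the zero set of a non-zero polynomial.

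## 3. Parametric VIP

Let $\mathrm{VIP}(\Psi,H,G;t)$, $t\in(0,1)$, be the problem with operator $\Psi(y,t)$ and constraints $H(y,t)=0$, $G(y,t)\ge0$. We assume $\Psi\in C^2$ and $H,G\in C^3$. For $A\subset J$ put

$$c_A=(H,(G_j)_{j\in A}),\qquad q=m+|A|,\qquad B=D_yc_A,$$

$$K_A(y,u,t)=\begin{pmatrix}\Psi-B^Tu\\ c_A\end{pmatrix},\qquad \Delta_A=\det D_{(y,u)}K_A .$$

Thus $\Delta_A$ is the left-hand side of (2) with $M=D_y\Psi-\sum_iu_iD_y^2c_{A,i}$. At a point with $\mu_l=0$, we evaluate $\Delta_{A\setminus\{l\}}$ by omitting $\mu_l$.

The following definitions spell out the conditions of [3], with $\Psi$ in place of the gradient of the objective (cf. [4,5]).

**Definition 2.** Suppose that LICQ fails at a feasible point $(y,t)$ with active set $A$, and let $V$ be a basis matrix of $\ker B$. The failure is *simple* if:

- (a) $\operatorname{rank}B=q-1$, and a vector $\nu\ne0$ with $B^T\nu=0$ has $\nu_j\ne0$ for all $j\in A$;
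- (b) $\nu^TD_tc_A\ne0$;
- (c) $Q=V^T\big(\sum_i\nu_iD^2_yc_{A,i}\big)V$ is non-singular (a void condition if $q=n+1$).

**Definition 3.** A gc-point $(y,t)$ with active set $A$ is of

- *Type 1* if LICQ holds, no $\mu_j$ vanishes, and $\Delta_A\neq0$;
- *Type 2* if LICQ holds, exactly one multiplier $\mu_l$ vanishes, $\Delta_A\ne0$, $\Delta_{A\setminus\{l\}}\ne0$, and $D_{(y,u,t)}(K_A,\mu_l)$ is non-singular;
- *Type 3* if LICQ holds, no $\mu_j$ vanishes, $\Delta_A=0$, and $D_{(y,u,t)}(K_A,\Delta_A)$ is non-singular;
- *Type 4* if it is a simple failure of LICQ, $q\le n$, and $\Psi^TVQ^{-1}V^T\Psi\ne0$;
- *Type 5* if it is a simple failure of LICQ, $q=n+1$, and in each representation $\Psi=B^Tu$ at most one $\mu_j$ vanishes.

The problem is *regular* if all its gc-points with $0<t<1$ are of Types 1–5.

Type 2 is a transversal change of the active set, and Type 3 is a quadratic turning point. The types are unchanged under a diffeomorphic change of the parameter $t$. They are also unchanged if $\Psi$ or a constraint is multiplied by a positive smooth function of $t$.

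**Remark 1.** Being a gc-point of none of the five types is a semialgebraic condition on the values and derivatives of the data. Suppose that these depend continuously on $(y,t)$ and on a further parameter $p$. Then the triples $(y,t,p)$ satisfying the condition form a countable union of compact sets. So the set of non-regular $p$ is measurable, and Fubini's theorem applies to it.

We begin with the constraints. The next lemma is a standard transversality argument (cf. [5,9]).

**Lemma 1.**

*(i) A simple failure of LICQ is isolated among the feasible points $(y,t)$ at which LICQ fails.*

*(ii) Let $\beta:(0,1)\to(0,\infty)$ be smooth. For almost every vector $a$ and matrix $C$, all failures of LICQ for the system $G(y,t)+\beta(t)(a+Cy)\ge0$ are simple.*

*Proof.* Each failure solves, for some $A$ and some index $l$, the system

$$c_A(y,t)=0,\qquad B^T\nu=0,\qquad\text{where } \nu_l=1. \tag{3}$$

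This system has $n+q$ equations and $n+q$ unknowns. With $\hat Q=\sum_i\nu_iD_y^2c_{A,i}$, its linearization is

$$B\xi+\tau D_tc_A=0,\qquad \hat Q\xi+\tau (D_tB)^T\nu+B^T\eta=0,\qquad \eta_l=0 .$$

We claim that it is non-singular if and only if $\operatorname{rank}B=q-1$ and (b), (c) hold. Under these conditions, multiplying the first equation by $\nu^T$ gives $\tau=0$. Multiplying the second by $V^T$ then gives $\xi=0$, and $\eta=0$ follows.

Conversely, assume non-singularity. Taking $\xi=0$ and $\tau=0$ shows that the rows of $B$ other than row $l$ are independent. If (b) failed, the first $q$ equations would be dependent. If (c) failed, some non-zero $\xi\in\ker B$ would satisfy $\hat Q\xi\in\operatorname{range}B^T$, which gives a solution $(\xi,0,\eta)$. This proves the claim.

(i) By (a), omitting any active inequality restores linear independence. So nearby failures have the same active set, and they give nearby solutions of (3). The inverse function theorem excludes such solutions.

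(ii) The derivative of (3) with respect to $(a_j)_{j\in A}$ and row $l$ of $C$ is surjective. Hence the solutions $(y,t,\nu,a,C)$ form a manifold of the same dimension as the space of $(a,C)$. Over a regular value of the projection to $(a,C)$, all solutions of (3) are non-singular. Adding an equation $\nu_j=0$, $j\ne l$, gives a manifold of smaller dimension, whose projection is null. There are finitely many choices of $A,l,j$, so Sard's theorem completes the proof. □

Now let $\Psi$ depend also on $p$ in an open set $P\subset\mathbb R^k$, and be jointly $C^2$. Put

$$X_A=\{(y,u,t,p)\mid K_A=0,\ \operatorname{rank}B=q\}.$$

Call a subset of a $(k+1)$-dimensional manifold *negligible* if it is covered by countably many sets, each of which is a null subset of a $C^1$ hypersurface. A $C^1$ map to $\mathbb R^k$ sends negligible sets to null sets.

**Lemma 2.** *Suppose that the following hold for every $A$.*

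- *(C1) $D_{(y,u,t,p)}K_A$ is surjective on $X_A$, so that $X_A$ is a $C^2$ manifold of dimension $k+1$.*
- *(C2) The points of $X_A$ at which $D_{(y,u)}K_A$ has corank one and $\Delta_A|_{X_A}$ has zero differential form a negligible set.*
- *(C3) For each $l\in A$, the function $\mu_l|_{X_A}$ has non-zero differential on its zero set $E_l$. The points of $E_l$ at which $\Delta_A$, $\Delta_{A\setminus\{l\}}$ or some $\mu_j$ with $j\in A\setminus\{l\}$ vanishes form a null subset of $E_l$.*

*Then, for almost every $p$, all gc-points satisfying LICQ are of Type 1, 2 or 3.*

*Proof.* Let $\pi:X_A\to P$ be the projection. Let $E\subset X_A$ be the $C^1$ hypersurface on which $\Delta_A=0$ and $d(\Delta_A|_{X_A})\neq0$. For all $A$ and $l$, discard the critical values of $\pi$, $\pi|_E$ and $\pi|_{E_l}$, and the images of the exceptional sets in (C2) and (C3). By Sard's theorem this removes a null set.

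Take a remaining $p$ and a gc-point satisfying LICQ, with active set $A$. Since $p$ is a regular value of $\pi$, the matrix $D_{(y,u,t)}K_A$ is surjective. So $D_{(y,u)}K_A$ has corank at most one.

If some $\mu_l$ vanishes, regularity of $\pi|_{E_l}$ says that $D_{(y,u,t)}(K_A,\mu_l)$ is non-singular. By (C3) the point is of Type 2. If no $\mu_j$ vanishes and $\Delta_A=0$, the point lies in $E$ by (C2), and regularity of $\pi|_E$ gives Type 3. In the remaining case it is of Type 1. □

Condition (C2) is the one threatened by Example 1. We secure it with a single scalar. Let $b_1<b_2<\cdots$ be the prime numbers and, for $\alpha\in\mathbb R$, put

$$d(\alpha)=(b_1^\alpha,\dots,b_n^\alpha),\qquad \omega(\alpha)=(b_{n+1}^\alpha,\dots,b_{n+s}^\alpha),\qquad \Lambda(\alpha)=\operatorname{diag}d(\alpha).$$

Note that $\Lambda(0)=I$. By unique factorization, distinct Laurent monomials in $(\omega,d)$ become exponentials in $\alpha$ with distinct bases. These are analytic and linearly independent. Hence

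$$\text{a non-zero Laurent polynomial vanishes at }(\omega(\alpha),d(\alpha))\text{ for at most countably many }\alpha. \tag{4}$$

The next lemma is related to the theorem that an invertible matrix can be given distinct eigenvalues by diagonal scaling [16].

**Lemma 3.** *Let $F(x,\sigma,\omega,d)$ be a Laurent polynomial in $\sigma$ and a polynomial in $(\omega,d)$, affine in each $d_i$ separately. Let its coefficients be $C^1$ functions of $x$ on a manifold $\Omega$. Suppose that, for all $x$ and all positive $\sigma,\omega,d$,*

$$F(x,\sigma,\omega,\cdot)\not\equiv0\qquad\text{and}\qquad F(x,\cdot,\omega,d)\not\equiv0. \tag{5}$$

*Put $f(x,\sigma,\alpha)=F(x,\sigma,\omega(\alpha),d(\alpha))$. Then $\mathcal N=\{f=\partial_\sigma f=0\}$ is negligible in $\Omega\times(0,\infty)\times\mathbb R$.*

*Proof.* We first fix $x$ and work with positive $(\sigma,\omega,d)$.

Consider a point with $F=0$ and $D_dF=0$. For $U\subset\{1,\dots,n\}$, let $\partial_U$ be the product of the derivatives $\partial/\partial d_i$, $i\in U$. By (5) there is a set $U$ with $\partial_UF\ne0$ at the point. Choose one of least cardinality, so that $|U|\ge2$. For distinct $i,j\in U$, the functions $\partial_{U\setminus\{i\}}F$ and $\partial_{U\setminus\{j\}}F$ vanish at the point. Since $F$ is affine in each $d_i$, their Jacobian with respect to $(d_i,d_j)$ is $\partial_UF$ times the identity. So $\{F=0,\ D_dF=0\}$ lies in finitely many submanifolds of codimension two, and its projection to $(\omega,d)$ is null.

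The set $\{F=0,\ D_dF\ne0\}$ is a smooth hypersurface. Its points with $\partial_\sigma F=0$ are critical for the projection to $(\omega,d)$. By Sard's theorem and the previous paragraph, the set

$$\{(\omega,d)>0\mid F=\partial_\sigma F=0\text{ for some }\sigma>0\}$$

is null. It is semialgebraic, so it lies in the zero set of a non-zero polynomial. By (4), for each $x$ only countably many $\alpha$ occur in $\mathcal N$.

Now let $x$ vary. By (5), each zero of $f$ has a finite order $r\geq1$ in $\sigma$. It therefore lies in the set $\{\partial_\sigma^{r-1}f=0,\ \partial_\sigma^rf\ne0\}$. These sets are covered by countably many $C^1$ graphs $\sigma=\varphi(x,\alpha)$. In each graph, $\mathcal N$ is closed and has countable sections for fixed $x$. By Fubini's theorem it is null in the graph. □

We can now perturb the operator of a general one-parametric problem.

**Proposition 1.** *Let $\Psi\in C^2$ and $H,G\in C^3$, and suppose that all failures of LICQ are simple. Let $\beta:(0,1)\to(0,\infty)$ be smooth. Then the problem with constraints $H,G$ and operator*

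$$\Psi(y,t)+\rho\,\beta(t)\Lambda(\alpha)(y-y_0)$$

*is regular for almost every $(y_0,\alpha,\rho)\in\mathbb R^n\times\mathbb R\times(0,\infty)$. If $D_y\Psi$ is everywhere symmetric, it is also regular for $\alpha=0$ and almost every $(y_0,\rho)$.*

*Proof.* *Points where LICQ fails.* These points do not depend on the parameters, and by Lemma 1(i) they are countably many. At each of them, Type 4 or 5 requires the value of the operator to avoid the zeros of a non-zero quadratic form, or finitely many hyperplanes. For fixed $(\alpha,\rho)$ this value is an invertible affine function of $y_0$. So only a null set of parameters is lost.

*Points where LICQ holds.* We check the hypotheses of Lemma 2. The derivatives with respect to $y_0$ and $y$ give (C1). Solving the first block of $K_A=0$ for $y_0$ identifies $X_A$ with $\Omega\times(0,\infty)\times\mathbb R$. The coordinates are $(x,\rho,\alpha)$, where

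$$\Omega=\{x=(y,u,t)\mid c_A=0,\ \operatorname{rank}B=q\}.$$

With $M(x)=D_y\Psi-\sum_iu_iD^2_yc_{A,i}$, we have $\Delta_A=F(x,\rho,d(\alpha))$ for

$$F(x,\rho,d)=\det\begin{pmatrix}M(x)+\rho\beta(t)\operatorname{diag}d&-B^T\\B&0\end{pmatrix}.$$

The upper left block is positive definite if $\rho>0$ is fixed and all $d_i$ are large. The same is true if $d>0$ is fixed and $\rho$ is large. So (5) holds with $\rho$ in the role of $\sigma$, and Lemma 3 gives (C2).

The multipliers are coordinates on $\Omega$. For fixed $(x,\alpha)$, both $\Delta_A$ and $\Delta_{A\setminus\{l\}}$ are non-zero polynomials in $\rho$. This gives (C3).

*The symmetric case.* Put $\alpha=0$. The arguments for (C1) and (C3) are unchanged. By (2), $\Delta_A$ is $\det(BB^T)$ times $\det(V^TM(x)V+\rho\beta(t)I)$. By symmetry, corank one implies $\partial_\rho\Delta_A\ne0$. So the set in (C2) is empty. □

**Remark 2.** With $\beta(t)=t$, Proposition 1 applies to the unmodified standard embedding of [5]. Once its constraints have only simple failures of LICQ, almost every perturbation $\Phi(y)+\rho\Lambda(\alpha)(y-\bar y)$ of $\Phi$ makes it regular. The $n^2+n$ operator parameters in the density proof of [5, Proposition 5] can thus be replaced by $n+2$.

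## 4. Embeddings for VIP

In Sections 4.1 and 4.2, $\Phi\in C^2$ and $h,g\in C^3$ are arbitrary and are never perturbed. The free parameters have no influence on the problem for $y$ at $t=1$. We write $\sigma=(1-t)/t$.

### 4.1. Standard embedding for VIP

Let $\gamma=(-\sum_ih_i,\,h,\,g)$, omitting the first entry if $m=0$. Then $Y=\{y\mid\gamma(y)\ge0\}$. We use the operator

$$t\Phi(y)+(1-t)\Lambda(\alpha)(y-y_0) \tag{6}$$

and the feasible set

$$Y^1(t)=\{y\mid t\gamma(y)+(1-t)(a+Cy)\ge0\}. \tag{7}$$

The embedding of [5] is the case $\alpha=0$, $a=(1,\dots,1)^T$, $C=0$. On the open set of parameters with $a+Cy_0>0$, the point $y_0$ is the unique solution at $t=0$.

**Proposition 2.** *Let $\Phi\in C^2$ and $h,g\in C^3$.*

*(i) The embedding (6), (7) is regular for almost every $(y_0,\alpha,a,C)$.*

*(ii) Suppose that LICQ holds on $Y$, and use (6) with the fixed constraints $h=0$, $g\ge0$. Then, for almost every $(y_0,\alpha)\in\mathbb R^{n+1}$, all gc-points with $0<t<1$ are of Type 1, 2 or 3.*

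*(iii) If in addition $\Phi$ is a gradient, the conclusion of (ii) holds for $\alpha=0$ and almost every $y_0$.*

*Proof.* (i) Replace $\Lambda(\alpha)$ by $\rho\Lambda(\alpha)$. Apply Lemma 1(ii) and Proposition 1 with $\beta(t)=1-t$. By Remark 1, the enlarged family is regular for almost every $(y_0,\alpha,\rho,a,C)$.

After division by $t$, its operator and constraints are

$$\Phi(y)+\rho\sigma\Lambda(\alpha)(y-y_0),\qquad \gamma(y)+\rho\sigma\Big(\frac a\rho+\frac C\rho\,y\Big)\ge0 .$$

Take $\rho\sigma\in(0,\infty)$ as the new embedding parameter. We see that $(y_0,\alpha,\rho,a,C)$ is regular exactly when $(y_0,\alpha,1,a/\rho,C/\rho)$ is. Let $\mathcal B$ be the set of non-regular parameters for $\rho=1$. Then $(0,\infty)\times\mathcal B$ is a diffeomorphic image of a null set, so $\mathcal B$ is null.

(ii), (iii) There are no failures of LICQ. Apply the two parts of Proposition 1 and remove $\rho$ in the same way. □

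Parts (ii) and (iii) cover the non-linear complementarity problem and the box-constrained VIP. Part (iii) concerns exactly the embedding proposed for these problems in [5, Section 4.1].

### 4.2. Penalty embedding for VIP

The number of parameters in (7) grows with the number of constraints. The penalty embedding avoids this. Fix $R\in(0,\infty]$. In the variables $(y,v,w)\in\mathbb R^{n+m+s}$, consider the operator

$$\begin{pmatrix}t\Phi(y)+(1-t)\Lambda(\alpha)(y-y_0)\\ v\\ w-\omega(\alpha)\end{pmatrix} \tag{8}$$

with the constraints

$$th(y)+(1-t)v=0,\qquad tg(y)+(1-t)w\ge0,\qquad R^2-\|y\|^2\ge0. \tag{9}$$

The last constraint has index $0$ and is omitted if $R=\infty$. Compared with [5, Section 4.2], we have introduced $(y_0,\alpha)$, and the ball restricts $y$ only.

**Proposition 3.** *Let $\Phi\in C^2$ and $h,g\in C^3$. For almost every $(y_0,\alpha)\in\mathbb R^{n+1}$, all gc-points of (8), (9) with $0<t<1$ are of Type 1, 2 or 3.*

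*Proof.* Each constraint other than the ball has its own variable $v_i$ or $w_j$, with coefficient $1-t$. So LICQ holds for $t<1$. It remains to check the hypotheses of Lemma 2 with $p=(y_0,\alpha)$. Fix $A\subset\{0,\dots,s\}$ and put $A'=A\setminus\{0\}$.

*Coordinates and (C1).* Consider the $v$- and $w$-components of the multiplier equation, together with the equality constraints and the constraints in $A'$. They form a linear system in $(v,w,\lambda,\mu_{A'})$, whose matrix is non-singular and depends only on $t$. With $\kappa=t/(1-t)^2=(1+\sigma)/\sigma^2$, its solution satisfies

$$\lambda_i=-\kappa h_i(y),\qquad \mu_j=-\kappa\big(g_j(y)+\sigma\omega_j(\alpha)\big),\quad j\in A'. \tag{10}$$

Put $\zeta=\mu_0/t$ if $0\in A$, and $\zeta=0$ otherwise. The $y$-component, divided by $t$, becomes

$$\Phi+\sigma\Lambda(\alpha)(y-y_0)+2\zeta y+\kappa\Big[\sum_ih_i\nabla h_i+\sum_{j\in A'}(g_j+\sigma\omega_j(\alpha))\nabla g_j\Big]=0. \tag{11}$$

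The derivative of (11) with respect to $y_0$ is non-singular. The equation $\|y\|^2=R^2$, if present, has non-zero gradient and does not contain $y_0$. This proves (C1).

Solving (11) for $y_0$ identifies $X_A$ with $\Omega\times(0,\infty)\times\mathbb R$, with coordinates $(x,\sigma,\alpha)$. Here $x=y\in\mathbb R^n$ if $0\notin A$, and $x=(y,\zeta)$ with $\|y\|=R$ if $0\in A$.

*Condition (C2).* Put

$$W=D\Phi+\sigma\operatorname{diag}d+2\zeta I+\kappa\Big[\sum_i\big(\nabla h_i\nabla h_i^T+h_iD^2h_i\big)+\sum_{j\in A'}\big(\nabla g_j\nabla g_j^T+(g_j+\sigma\omega_j)D^2g_j\big)\Big],$$

and define

$$F_A(x,\sigma,\omega,d)=\det W\quad(0\notin A),\qquad F_A(x,\sigma,\omega,d)=\det\begin{pmatrix}W&y\\-y^T&0\end{pmatrix}\quad(0\in A).$$

Taking the Schur complement of the linear system above shows that $\Delta_A$ equals $F_A(x,\sigma,\omega(\alpha),d(\alpha))$ up to a non-vanishing smooth factor.

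For fixed $(x,\sigma,\omega)$, the matrix $W$ is positive definite when all $d_i$ are large. For fixed $(x,\omega,d)$ with $d>0$, it is positive definite for large $\sigma$, because $\kappa$ and $\kappa\sigma$ stay bounded. Thus $F_A$ satisfies the hypotheses of Lemma 3, and (C2) follows.

*Condition (C3) for $l\in A'$.* By (10), $\partial_\sigma\mu_l=-\kappa\omega_l(\alpha)\ne0$ on $E_l$, and $E_l$ is the graph

$$\sigma=-g_l(y)/\omega_l(\alpha)\qquad\text{over }\{(x,\alpha)\mid g_l(y)<0\}.$$

Fix $x$. For $j\in A'\setminus\{l\}$, the equation $\mu_j=0$ on $E_l$ reads $g_j(y)\omega_l(\alpha)=g_l(y)\omega_j(\alpha)$. It has at most one solution $\alpha$.

Substituting $\sigma=-g_l(y)/\omega_l$ into $F_A$ and $F_{A\setminus\{l\}}$ gives Laurent polynomials in $(\omega,d)$. They are non-zero by the first condition in (5). By (4) they vanish for only countably many $\alpha$.

Finally, if $0\in A$, the equation $\mu_0=0$ confines $x$ to the null set $\{\zeta=0\}$. Fubini's theorem now gives (C3).

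*Condition (C3) for $l=0$.* Here $\mu_0=t\zeta$, so $E_0=\{\zeta=0\}$ and $\partial_\zeta\mu_0\neq0$. For fixed $(y,\alpha)$, each of $F_A$, $F_{A'}$ and $\mu_j$, $j\in A'$, has finitely many zeros $\sigma>0$. Again (C3) follows. □

The classical one-manifold argument (cf. [2,10]) now applies to every problem, so no jumps between components are needed before $t=1$.

**Corollary 1.** *Let $\|y_0\|<R<\infty$, and let $(y_0,\alpha)$ satisfy the conclusion of Proposition 3. Then a piecewise $C^2$ path of stationary points starts at $(y_0,0,\omega(\alpha))$ for $t=0$, and $t\to1$ along it. For each $\varepsilon>0$, it contains only finitely many points of Types 2 and 3 with $t\le1-\varepsilon$. If $\bar y$ is an accumulation point of $y$ as $t\to1$, with $\bar y\in Y$, $\|\bar y\|<R$ and LICQ at $\bar y$, then $\bar y$ is stationary for (1).*

*Proof.* At a stationary point with $t<1$ we have

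$$v=-\frac{t\,h(y)}{1-t},\qquad w_j=\max\Big\{\omega_j(\alpha),\,-\frac{t\,g_j(y)}{1-t}\Big\}.$$

Together with LICQ and $\|y\|\le R$, this shows that the stationary points with $0\le t\le1-\varepsilon$ form a compact set. At $t=0$ the operator is strongly monotone and the constraints are convex. So the given point is the only stationary point, and it is of Type 1.

Near a point of Type 1 or 3, the stationary set is an arc. At a point of Type 2, $\mu_l$ changes sign along $K_A=0$. By the same Jacobian condition, constraint $l$ changes sign along $K_{A\setminus\{l\}}=0$. So exactly two stationary half-arcs meet there. Points of Types 2 and 3 are isolated.

Hence the stationary set over $[0,1)$ is a one-dimensional manifold with exactly one boundary point. The component of this point is a closed subset homeomorphic to a half-line. It leaves every compact set, so $t\to1$.

Near $\bar y$, the ball and the constraints with $g_j(\bar y)>0$ have zero multipliers. LICQ bounds the other multipliers, and we can pass to the limit in the $y$-component of the multiplier equation. □

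### 4.3. The number of parameters

For $Y=\mathbb R^n$ and $R=\infty$, both embeddings reduce to (6). We first show that $\alpha$ cannot be dropped.

**Example 2.** Take $\Phi$ from Example 1, $\alpha=0$ and $y_0=(a_1,a_2)$. This is the standard embedding of [5]. Its gc-points satisfy $\Phi(y)+\sigma(y-y_0)=0$, that is,

$$y_2=-y_1^2-\sigma(y_1-a_1),\qquad (y_1+\sigma)^3=\sigma(\sigma^2+3a_1\sigma-3a_2).$$

There is exactly one for each $\sigma>0$. If $a_2>0$, the last bracket has a positive root. At this root the determinant $(y_1+\sigma)^2$ vanishes together with its differential. So for every starting point in the half-plane $a_2>0$, the path runs through a point of none of the five types.

No other choice of $n$ parameters avoids this.

**Proposition 4.** *Let $n\ge2$ and $k\le n$, and let $P\subset\mathbb R^k$ be open. Let $S\in C^\infty(\mathbb R^n\times[0,1]\times P,\mathbb R^n)$ satisfy $S(\cdot,1,\cdot)\equiv0$ and $S\not\equiv0$. Then there are $\Phi\in C^\infty(\mathbb R^n,\mathbb R^n)$ and a non-empty open set $P_0\subset P$ such that the unconstrained problem with operator $t\Phi(y)+S(y,t,p)$ is not regular for any $p\in P_0$.*

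*Proof.* By adding dummy parameters we may assume $k=n$. Put $L=S/t$. After division by $t$, the gc-points are the zeros of $K=\Phi(y)+L(y,t,p)$. Write $\Delta=\det K_y$, with subscripts denoting derivatives. The open set

$$O=\{(y,t,p)\mid 0<t<1,\ L_t\ne0\}$$

is non-empty, since $L$ vanishes at $t=1$ but not identically.

We shall produce, for an open set of $p$, a zero of $(K,\Delta)$ at which $D_{(y,t)}(K,\Delta)$ is singular. Such a point is of none of the five types. It suffices to construct $\Phi$ near one point and extend it by a cut-off function.

*Case 1: $L_p$ is singular throughout $O$.* Fix $(y^*,t^*,p^*)\in O$ and put

$$\pi(y)=p^*+y-y^*,\qquad \Phi(y)=-L(y,t^*,\pi(y)).$$

For $y$ near $y^*$ and $p=\pi(y)$, we have $K=0$ and $K_y=-L_p$ at $(y,t^*)$. Thus $\Delta=0$. If the corank is at least two, then $d\Delta=0$.

Otherwise let $\xi$ and $\eta$ span the right and left kernels of $L_p$. Since $\det L_p\equiv0$ on $O$, every directional derivative $L_p'$ of $L_p$ satisfies $\eta^TL_p'\xi=0$. Hence

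$$\eta^TK_{yy}[\xi,\xi]=-\eta^T\big(2L_{yp}[\xi,\xi]+L_{pp}[\xi,\xi]\big)=0 .$$

The derivative of $\Delta$ in the direction $(\xi,0)$ is a multiple of this number. So $(\xi,0)$ lies in the kernel of $D_{(y,t)}(K,\Delta)$. As $\pi$ is an open map, this case is settled.

*Case 2: $L_p$ is non-singular at some $(y^*,t^*,p^*)\in O$.* Put $z^*=-L(y^*,t^*,p^*)$. Near $(y^*,t^*,z^*)$, solve $z+L(y,t,p)=0$ for $p=\hat p(y,t,z)$, and define

$$N(y,t,z)=L_y(y,t,\hat p(y,t,z)).$$

After moving the base point slightly, we may assume that $N_t$ has constant rank near it. Let $N^*$ and $r\neq0$ be the values of $N$ and $L_t$ at the base point. For a map $\Phi$ with $\Phi(y^*)=z^*$, put

$$\delta(y,t)=\det\big(D\Phi(y)+N(y,t,\Phi(y))\big),\qquad M=D\Phi(y^*)+N^*.$$

Near the base point, $\Delta=\delta$ wherever $K=0$. We shall find $\Phi$ and a smooth function $\tau$ with $\tau(y^*)=t^*$ such that:

- (A) $\delta(y,\tau(y))=\delta_t(y,\tau(y))=0$ for all $y$ near $y^*$;
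- (B) $M$ has corank one, $r\notin\operatorname{range}M$, and $D\tau(y^*)$ does not vanish on $\ker M$.

This suffices. Indeed, put $\pi(y)=\hat p(y,\tau(y),\Phi(y))$. Differentiating $K(y,\tau(y),\pi(y))=0$ gives

$$L_p\,D\pi(y^*)=-\big(M+r\,D\tau(y^*)\big).$$

By (B) the right-hand side is non-singular, so $\pi$ is a local diffeomorphism. By (A), both $\delta$ and $d\delta$ vanish on the graph of $\tau$. Let $p=\pi(y)$. Either $D_{(y,t)}K$ is not surjective at $(y,\tau(y))$, or $K=0$ is a curve along which $\Delta=\delta$ has zero derivative at this point. In both situations $D_{(y,t)}(K,\Delta)$ is singular.

*Case 2a: $N_t$ is singular.* By constancy of the rank, there is a smooth vector $\xi(y,t,z)\ne0$ with $N_t\xi=0$. Let $\xi^*$ be its value at the base point. Choose an affine $\tau$ with $\tau(y^*)=t^*$ and $D\tau\,\xi^*\neq0$. Choose a matrix $M_0$ with kernel $\mathbb R\xi^*$ and $r\notin\operatorname{range}M_0$.

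In $(y,z)$-space consider the vector field $(\xi,-N\xi)$, evaluated at $(y,\tau(y),z)$. Take its trajectories through the points

$$\big(y^*+x,\ z^*+(M_0-N^*)x\big),\qquad x\perp\xi^*,\ x\text{ small}.$$

Near $(y^*,z^*)$ they form the graph of a smooth map $\Phi$, and $(D\Phi+N)\xi=0$ for $t=\tau(y)$. Also $M=M_0$, because the two matrices agree on $\xi^*$ and on its orthogonal complement. This gives (B). Since $(D\Phi+N+\theta N_t)\xi=0$ for every $\theta\in\mathbb R$, (A) holds as well.

*Case 2b: $N_t$ is non-singular.* Independent linear changes of coordinates in the source and target of $K$ preserve the types. So we may assume $r=e_2$ and $N_t=I$ at the base point. For an $n\times n$ matrix $Z$ let

$$\Gamma(y,z,Z,t)=\det\big(Z+N(y,t,z)\big).$$

With $\varepsilon\ne0$, put

$$M_0=\varepsilon e_1e_2^T+\operatorname{diag}(0,0,1,\dots,1),\qquad Z^*=M_0-N^*.$$

Write $N(y^*,t^*+\theta,z^*)=N^*+\theta I+\theta^2\hat N+O(\theta^3)$. Expanding the determinant gives

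$$\Gamma(y^*,z^*,Z^*,t^*+\theta)=(1-\varepsilon\hat N_{21})\theta^2+O(\theta^3).$$

Choose $\varepsilon$ with $\varepsilon\hat N_{21}\neq1$. At $(y^*,z^*,Z^*,t^*)$ we then have $\Gamma=\Gamma_t=0$ and $\Gamma_{tt}\ne0$. The cofactors give

$$\Gamma_{Z_{21}}=-\varepsilon,\qquad \Gamma_{Z_{ij}}=0\quad\text{for }(i,j)\ne(2,1),\qquad \Gamma_{tZ_{11}}=1. \tag{12}$$

Solve $\Gamma_t=0$ locally for $t=T(y,z,Z)$, and put $\mathcal E(y,z,Z)=\Gamma(y,z,Z,T(y,z,Z))$. Since $\Gamma_t=0$, we have $\mathcal E_Z=\Gamma_Z$ at the base point.

For $i\ne2$, let $\Phi_i$ be the $i$th component of

$$z^*+Z^*(y-y^*)+\tfrac12\chi\,(y_1-y_1^*)^2e_1,$$

where $\chi\in\mathbb R$ is still free. Then

$$\mathcal E(y,\Phi(y),D\Phi(y))=0 \tag{13}$$

is a scalar first-order equation for $\Phi_2$. On the hyperplane $y_1=y_1^*$ prescribe $\Phi_2=(z^*+Z^*(y-y^*))_2$. The second row of $Z^*$ is a gradient at $y^*$ compatible with these data and with (13). By (12) the hyperplane is non-characteristic for it. The method of characteristics [17, Section 3.2] therefore gives a smooth local solution with $D\Phi(y^*)=Z^*$.

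Put $\tau(y)=T(y,\Phi(y),D\Phi(y))$. Then (A) holds. Moreover $M=M_0$ has kernel $\mathbb Re_1$, and $e_2\notin\operatorname{range}M_0$. It remains to obtain $\partial_1\tau(y^*)\ne0$.

Differentiate (13) with respect to $y_j$ at $y^*$. By (12),

$$\varepsilon\,\partial_j\partial_1\Phi_2(y^*)=\mathcal E_{y_j}+\mathcal E_zZ^*e_j,$$

which does not depend on $\chi$. So $\partial_1D\Phi(y^*)$ is $\chi e_1e_1^T$ plus a matrix independent of $\chi$. By (12) again, $T_{Z_{11}}=-1/\Gamma_{tt}$ at the base point. Hence

$$\partial_1\tau(y^*)=-\chi/\Gamma_{tt}+\text{const},$$

and a suitable choice of $\chi$ gives (B). □

**Remark 3.** The assumption $n\ge2$ is necessary. For $n=1$ every $\Phi$ is a gradient, and one parameter suffices by Proposition 2(iii).

## 5. Conclusions

For a $C^2$ operator and $C^3$ constraints, regularity on $0<t<1$ can be obtained by choosing the embedding at random, without changing the problem. In the penalty embedding (8), (9), the starting point and one further number suffice. Almost surely, the only singularities are then transversal changes of the active set and quadratic turning points. For $n\ge2$, the number $n+1$ is the least possible among smooth families $t\Phi+S$ for the unconstrained problem.

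As in [5], regularity is not asserted at $t=1$, where the given problem may be degenerate. Nor do we claim that the path always leads to a solution, since a non-convex VIP need not have one. We have not determined how many of the parameters $(a,C)$ the standard embedding needs.
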